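# Tight Disagreement Bounds for Multiple-policy Evaluation with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With a generative model, the returns of $K$ deterministic policies can be estimated at a cost proportional to their expected disagreement, the mean number of state-action pairs they visit when they share transitions (Dann et al., 2023). We determine how far a guarantee of this kind can be improved. Divide the unit cost of each pair among the policies that visit it, and let $b_k$ be the random bill of policy $k$. The expected disagreement is $\sum_k\mathbb E\,b_k$. We give an algorithm whose cost scales instead with the maximum of $\sum_k(\mathbb E\sqrt{b_k})^2$ over all divisions. It needs no prior knowledge of the dynamics, and its cost does not depend on the size of the MDP. Conversely, for every instance, no algorithm does better on a family of larger MDPs in which each subset of the policies has at most four times its original disagreement. For horizon $H$, accuracy $\epsilon\le H/(96\sqrt K)$ and failure probability $\delta\le\min\{1/K,1/64\}$, the bounds match up to universal constants. In this regime, the largest possible gain over expected disagreement is $\Theta(\sqrt K)$.

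## 1 INTRODUCTION

Policies that are evaluated together often behave alike, so one simulated transition can serve many of them. Dann et al. (2023) exploit this by rolling out all target policies at once and drawing a single successor for each visited state-action pair. The mean cost of such a run is the *expected disagreement* $\mathcal D$. Their guarantee scales with $\mathcal D$ and does not involve the size of the MDP.

They also give an example on which a model-based estimator is better by a factor of about $\sqrt K$. This leaves three questions. Does such a gain require a model, and hence a small state space? Can the gain be larger? And for a given pattern of disagreement, what is the optimal cost?

We answer these questions for guarantees based on disagreement. We define the *thinned disagreement* $\mathcal R\le\mathcal D$, which measures the cost of a run when expensive trajectories are completed only occasionally. Our main lower bound starts from an arbitrary instance. It constructs MDPs with more states and at most four times the disagreement, on which every algorithm needs $\Omega(H^2\mathcal R\log(1/\delta)/\epsilon^2)$ queries when $\epsilon$ and $\delta$ are small. We also give an algorithm that uses $O(H^2\mathcal R\log(K/\delta)/\epsilon^2)$ queries on every instance. Both bounds have versions for coarser accuracies.

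The obstacle to such an algorithm is that the cost of a trajectory is unknown in advance. It depends on future transitions and on which other policies will share them. We give each policy a budget and let policies pool their budgets whenever they meet. This rule loses only a constant factor against a sampler that sees the future, and suitable budgets can be learned during the evaluation.

As a consequence, the $\sqrt K$ gain in the example of Dann et al. needs no model, and at high accuracy no guarantee based on disagreement can gain more. We complement this with a lower bound that leaves the state space unchanged. It applies to tree-structured MDPs, among others, when rewards are Bernoulli with means in $[1/4,3/4]$, and it is weaker by a factor of order $H^2$.

## 2 PRELIMINARIES AND NOTATIONS

**Notations:** We write $[K]=\{1,\dots,K\}$ and $\mathbb 1\{E\}$ for the indicator of $E$. A maximum over the empty set is zero. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

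An *instance* consists of a finite layered MDP and deterministic target policies $\pi_1,\dots,\pi_K$. The MDP has horizon $H$, initial state $s_1$, transition kernel $P$ and known rewards in $[0,1]$. We write $x=(s,a)$ for a state-action pair, $v_k\in[0,H]$ for the return of $\pi_k$, and $d_k(x)$ for the probability that $\pi_k$ visits $x$.

A *table* $F$ assigns to every pair $x$ an independent successor $F(x)\sim P(\cdot|x)$. Pairs in the last layer lead to a terminal state. Following $F$, policy $\pi_k$ visits a set $\mathcal T_k$ of $H$ pairs, which has the law of an ordinary trajectory of $\pi_k$. The *arrangement* and the *disagreement function* are

$$\mathcal K(x)=\{k:x\in\mathcal T_k\},\qquad f(J)=\Big|\bigcup_{k\in J}\mathcal T_k\Big|\quad(J\subseteq[K]).$$

Both are random. The total disagreement is $X=f([K])\in[H,KH]$, and the expected disagreement is $\mathcal D=\mathbb EX$.

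## 3 PROBLEM SETTING & EXISTING APPROACHES

A query to the generative model at $x$ returns an independent sample from $P(\cdot|x)$. An algorithm is *$(\epsilon,\delta)$-correct* on an instance if, with probability at least $1-\delta$, it outputs estimates with $\max_k|\hat v_k-v_k|\le\epsilon$. Our algorithm queries only states that it has already reached. Our lower bounds allow arbitrary queries.

### 3.1 Coupled Trajectories

Dann et al. (2023) reveal all $K$ trajectories in each of $\Theta(H^2\log(K/\delta)/\epsilon^2)$ independent tables. This takes

$$O\left(\frac{H^2\mathcal D\log(K/\delta)}{\epsilon^2}+KH\log\frac1\delta\right)\tag{1}$$

queries. This is their Corollary 6, with the factor $H^2$ from their number of runs written out. Sharing randomness in this way goes back to trajectory trees (Kearns et al., 1999) and Pegasus (Ng and Jordan, 2000).

### 3.2 Spanning Capacity and Coverability

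Jia et al. (2023) study the selection of a near-best policy. Their *spanning capacity* is the largest disagreement in one layer over all possible dynamics. It characterizes the worst-case cost with a generative model, up to factors of $H$ and $\log K$. They leave the instance-dependent cost open and suggest coverability, the largest per-layer value of $\sum_x\max_kd_k(x)$, as a candidate. Krishnamurthy et al. (2025) rule this out for deterministic learners that return a target policy: coverability two can require $2^{\Omega(H)}$ queries.

These lower bounds choose the dynamics adversarially. Ours holds for the disagreement pattern of every instance.

### 3.3 Other Approaches

Without a generative model, Chen et al. (2025) obtain a bound in terms of $\max_k\sum_xd_k(x)^2/\mu(x)$ for an optimized sampling distribution $\mu$. Its lower-order terms grow with the size of the MDP. Russo and Pacchiano (2025) give a lower bound for a fixed discounted MDP as $\delta\to0$. Li et al. (2026) study the minimax cost of online policy selection in terms of spanning capacity. These results concern trajectory access and do not settle the optimality of (1).

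## 4 MULTI-POLICY EVALUATION WITH A BUDGETED SAMPLER

Suppose that we could see the table in advance and complete trajectory $k$ with probability $w_k$, using one uniform random number for all $k$. The expected number of queries would be

$$c(w)=\sum_x\max_{k\in\mathcal K(x)}w_k=\int_0^\infty f(\{k:w_k>u\})\,du.\tag{2}$$

The importance-weighted return of policy $k$ would have second moment at most $H^2\,\mathbb E[1/w_k]$. This motivates our complexity measure.

**Definition 1** (Thinned disagreement). *For $\eta\ge0$, a random vector $w\in[0,\infty)^K$, jointly distributed with $F$, is $\eta$-feasible if*

$$\mathbb E\Big[\frac1{w_k+\eta}\Big]\le1\quad\text{for all }k\in[K].$$

*The thinned disagreement $\mathcal R_\eta$ is the infimum of $\mathbb E\,c(w)$ over $\eta$-feasible $w$. We write $\mathcal R=\mathcal R_0$.*

The choice $w\equiv1$ has cost $\mathcal D$. The parameter $\eta$ lets each policy give up on an event of probability of order $\eta$.

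The following algorithms attain this quantity without seeing the table in advance.

> **Algorithm 1: Budgeted Policy Evaluation**
>
> **Input:** target policies, accuracy $\epsilon$, failure probability $\delta$.
>
> Let $\eta=2^{-m}$ be the largest power of two not exceeding $\epsilon/(90H)$. Set $L=\lceil\ln(5K^2/\delta)\rceil$ and $n=L/\eta^2$.
>
> For $\Lambda=H,2H,4H,\dots$, run an epoch of rounds $t=1,\dots,n$. Abort the epoch if it is about to exceed $14\Lambda n$ queries. In round $t$:
>
> 1. Form the probability vector $\lambda_{t,k}\propto\exp(\eta^2\sum_{i<t}\ell_{i,k})$.
> 2. Draw $G\in\{0,\dots,m\}$ with $\mathbb P(G\ge j)=2^{-j}$.
> 3. For each level $j=0,\dots,G$, call Algorithm 2 with budgets $4^j\Lambda\lambda_t$. The calls share one fresh table, whose entries are queried when first needed.
> 4. If policy $k$ first finishes at level $j$, with total reward $\rho_k$, set $Z_{t,k}=2^j\rho_k/H$ and $\ell_{t,k}=4^j$. If it never finishes, set $Z_{t,k}=0$ and $\ell_{t,k}=4^G$.
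>
> If the epoch is completed and $\max_k\sum_t\ell_{t,k}\le21n$, return $\hat v_k=\frac Hn\sum_tZ_{t,k}$ for all $k$.

> **Algorithm 2: Budgeted Trajectory Sampler**
>
> **Input:** budgets $\beta_1,\dots,\beta_K$ and access to a table $F$.
>
> Start all policies at $s_1$. For $h=1,\dots,H$, consider each pair $x$ in layer $h$ that is chosen by a surviving policy.
>
> 1. If the remaining budgets of the surviving policies at $x$ sum to at least one, charge them one unit in total, in proportion to these budgets. Read $F(x)$ and advance them.
> 2. Otherwise, charge them all their remaining budgets and stop them.
>
> A policy *finishes* if it is never stopped.

The ingredients have classical origins. Random truncation with reweighting is Russian roulette, in the multilevel form of Rhee and Glynn (2015). The charging argument follows the primal-dual method for covering and prize-collecting problems (Bar-Yehuda and Even, 1981; Goemans and Williamson, 1995). Step 1 of Algorithm 1 is the multiplicative weights update (Freund and Schapire, 1997).

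### 4.1 Theoretical Analysis

We first compare Algorithm 2 with any set of trajectories chosen in hindsight.

**Lemma 2.** *Let $p$ be the total amount charged by Algorithm 2. The number of entries read is at most $p$, and so is the total initial budget of the stopped policies. Moreover, for every $J\subseteq[K]$,*

$$p\le f(J)+\sum_{k\notin J}\beta_k.$$

*Proof.* Each entry read is paid for with one unit, and each stopped policy pays its entire budget. Policies in $J$ pay only at pairs on their own trajectories. There are $f(J)$ such pairs, and at most one unit is charged at each. The other policies pay at most their budgets. □

Next we analyze one round. We drop the index $t$ and condition all expectations on the earlier rounds.

**Lemma 3.** *Let $Q$ be the number of queries in a round.*

*(a) We have $Q\le2\Lambda/\eta^2$ and, for every $k$,*

$$Z_k^2\le\ell_k\le\eta^{-2},\qquad 0\le v_k/H-\mathbb EZ_k\le\eta\,\mathbb E\ell_k.$$

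*(b) If $\Lambda\ge\mathcal R_\eta$, then $\mathbb EQ\le6\Lambda$ and $\sum_k\lambda_k\mathbb E\ell_k\le10$.*

*Proof.* Imagine running all levels $0,\dots,m$ on the table of the round. Let $p_j$ be the total charge at level $j$. Let $j_k$ be the first level at which policy $k$ finishes, with $j_k=\infty$ if there is none. Let $\rho_k$ be the total reward along $\mathcal T_k$. These variables are independent of $G$, and $\ell_k=4^{\min\{j_k,G\}}$.

(a) We have $Q\le\sum_{j\le m}4^j\Lambda\le2\Lambda/\eta^2$. The bounds on $Z_k^2$ and $\ell_k$ follow from their definitions. Averaging over $G$ gives $\mathbb EZ_k=\mathbb E[\mathbb 1\{j_k<\infty\}\rho_k/H]$, so the bias lies between $0$ and $\mathbb P(j_k=\infty)$. The event $\{j_k=\infty,G=m\}$ contributes $2^m\,\mathbb P(j_k=\infty)$ to $\mathbb E\ell_k$, which proves the claim.

(b) Let $w$ be $\eta$-feasible. Apply Lemma 2 at level $j$ with $J_j=\{k:w_k>2^{-j}\}$. This gives

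$$\sum_{j=0}^m2^{-j}p_j\le\sum_{j=0}^m2^{-j}f(J_j)+\Lambda\sum_k\lambda_k\sum_{j=0}^m2^j\,\mathbb 1\{w_k\le2^{-j}\}.$$

Since $f$ is monotone,

$$2^{-j}f(J_j)\le2\int_{2^{-j-1}}^{2^{-j}}f(\{k:w_k>u\})\,du,$$

so the first sum is at most $2c(w)$. The innermost sum is geometric. Its largest term is at most $\min\{1/w_k,1/\eta\}\le2/(w_k+\eta)$, so it is at most $4/(w_k+\eta)$. Taking expectations and then the infimum over $w$ yields

$$\sum_{j=0}^m2^{-j}\,\mathbb Ep_j\le2\mathcal R_\eta+4\Lambda\le6\Lambda.\tag{3}$$

Level $j$ is run with probability $2^{-j}$, so (3) bounds $\mathbb EQ$.

For the last claim, write

$$\ell_k=1+3\sum_{j<m}4^j\,\mathbb 1\{j_k>j\}\,\mathbb 1\{G>j\}.$$

A policy with $j_k>j$ is stopped at level $j$. Lemma 2 therefore gives $4^j\Lambda\sum_k\lambda_k\mathbb 1\{j_k>j\}\le p_j$. By (3),

$$\sum_k\lambda_k\mathbb E\ell_k\le1+\frac3\Lambda\sum_{j<m}2^{-j-1}\,\mathbb Ep_j\le10.\qquad\square$$

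**Theorem 4.** *Let $0<\epsilon\le H$ and $0<\delta\le1/2$. On every instance, with probability at least $1-\delta$, Algorithm 1 returns estimates with $\max_k|\hat v_k-v_k|\le\epsilon$ after at most*

$$O\left(\frac{H^2\,\mathcal R_{\epsilon/(180H)}\log(K/\delta)}{\epsilon^2}\right)$$

*queries.*

*Proof.* For the analysis, continue each aborted epoch through all $n$ rounds. Write $\mathbb E_t$ for expectation given the rounds before $t$.

*Accuracy.* Fix an epoch and a policy $k$, and let $V=\sum_t\mathbb E_t\ell_{t,k}$. By Lemma 3(a), $\eta Z_{t,k}$ and $\eta^2\ell_{t,k}$ lie in $[0,1]$, and $Z_{t,k}^2\le\ell_{t,k}$. We use $e^y\le1+y+y^2$ on $[-1,1]$ and $e^{-y}\le1-y/2$ on $[0,1]$. Applied round by round, they show that each of the three variables

$$\exp\Big(\pm\eta\sum_t(Z_{t,k}-\mathbb E_tZ_{t,k})-\eta^2V\Big),\qquad\exp\Big(\frac{\eta^2V}2-\eta^2\sum_t\ell_{t,k}\Big)$$

has mean at most one. With probability at least $1-3e^{-L}$, all three are at most $e^L=e^{\eta^2n}$.

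Suppose that this holds and that the epoch returns. Then $V\le2\sum_t\ell_{t,k}+2n\le44n$. The total deviation is at most $\eta(V+n)$, and by Lemma 3(a) the total bias is at most $\eta V$. Hence $|\hat v_k-v_k|\le89\eta H\le\epsilon$.

*Termination.* Consider the first epoch with $\Lambda\ge\mathcal R_\eta$, and let $W_t=\sum_k\exp(\eta^2\sum_{i\le t}\ell_{i,k})$. Since $e^y\le1+2y$ on $[0,1]$, Lemma 3(b) gives

$$\mathbb E_tW_t\le(1+20\eta^2)W_{t-1}.$$

Thus $\mathbb EW_n\le Ke^{20L}$. Except with probability $Ke^{-L}$, we have $W_n\le e^{21L}$, and hence $\max_k\sum_t\ell_{t,k}\le21n$.

Similarly, $y_t=\eta^2Q_t/(2\Lambda)$ lies in $[0,1]$ and has conditional mean at most $3\eta^2$. Therefore $\mathbb E\exp(\sum_ty_t)\le e^{6L}$. Except with probability $e^{-L}$, we have $\sum_ty_t\le7L$, that is, $\sum_tQ_t\le14\Lambda n$. When both bounds hold, the epoch returns.

*Total cost.* Lemma 6(a) below gives $H/2\le\mathcal R_\eta\le KH$. The epoch just considered therefore has $\Lambda\le2\mathcal R_\eta$ and is among the first $1+\lceil\log_2K\rceil\le K$ epochs. The total failure probability is at most $(3K^2+K+1)e^{-L}\le\delta$. The query limits of these epochs sum to at most $56\,\mathcal R_\eta L/\eta^2$. Finally, $\eta\ge\epsilon/(180H)$ and $\mathcal R_\eta$ is non-increasing in $\eta$. □

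The proof is unchanged if each query also returns a random reward in $[0,1]$, which is stored in the table. Since $\mathcal R_\eta\le\mathcal D$, Theorem 4 is never worse than (1) by more than a constant factor. It also removes the additive term in (1).

### 4.2 Discussion on the Thinned Disagreement

The thinned disagreement has a simple dual form. A *division* specifies, for each table and each visited pair $x$, how one unit of cost is split among the policies in $\mathcal K(x)$. The *bill* $b_k$ is the total share of policy $k$. Every division satisfies $\sum_k\mathbb E\,b_k=\mathcal D$. The proofs of the next three lemmas are in Appendix A.

**Lemma 5.** *On every instance,*

$$\mathcal R=\max_{\text{divisions}}\ \sum_{k=1}^K\big(\mathbb E\sqrt{b_k}\big)^2.$$

Square roots appear here for the same reason as in optimal stratified sampling with unequal costs. If the transitions are deterministic, then $\mathcal R=\mathcal D$. A large gain is possible only when the bills are highly variable under every division.

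**Lemma 6.** *The quantity $\mathcal R_\eta$ is non-increasing in $\eta$. For $0\le\eta\le1/2$:*

*(a) $H/2\le\mathcal R_\eta\le\mathcal R\le(\mathbb E\sqrt X)^2\le\mathcal D$.*

*(b) $\mathcal D\le(3\sqrt K+2\eta K)\,\mathcal R_\eta$.*

*(c) If $\eta\le1/(6\sqrt K)$, then $\mathcal R_\eta\ge\mathcal R/2$.*

The next lemma shows that the moment bound in (a) and the ratio in (b) are sharp. Call an instance a *fan* if it has the following form. The first transition, shared by all policies, draws a number $g\in[K]$. In the second layer, policy $k$ plays action $k\bmod g$. Each action then leads to its own deterministic chain. Thus $X=1+(H-1)g$.

**Lemma 7.** *Let $H\ge2$. Every fan has $\mathcal R\ge(\mathbb E\sqrt X)^2/2$. For each $\eta\in[0,1/2]$, some fan has*

$$\mathcal D\ge\tfrac1{10}\max\{\sqrt K,\eta K\}\,\mathcal R_\eta.$$

On fans, it is enough to thin entire runs. In general, policies must be thinned separately, as the example in Lemma 8 of Dann et al. (2023) shows. That example has $O(\log K)$ layers and constant disagreement outside one state $\bar s$. In every run, $\Theta(\sqrt K)$ policies reach $\bar s$ and take distinct actions, so $(\mathbb E\sqrt X)^2=\Theta(\sqrt K)$.

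However, each policy reaches $\bar s$ with probability at most some $p=O(1/\sqrt K)$. Set $w_k=2p$ when policy $k$ reaches $\bar s$, and $w_k=2$ otherwise. These weights are $0$-feasible and show that $\mathcal R=O(\log K)$. Algorithm 1 therefore closes the gap in that example, up to logarithmic factors, without estimating a model.

## 5 LOWER BOUNDS FOR EVERY DISAGREEMENT PATTERN

A guarantee based on disagreement should change by at most a constant factor when the disagreement does. The following class captures this requirement.

**Definition 8.** *Let $I$ be an instance with disagreement function $f$. The class $\mathcal C(I)$ consists of all instances with $K$ policies whose disagreement function $f'$ can be coupled with $f$ so that, almost surely,*

$$f'(J)\le4f(J)\quad\text{for all }J\subseteq[K].$$

Passing from $I$ to a member of $\mathcal C(I)$ increases the horizon, $\mathcal D$ and every quantile of $X$ by at most a factor of four. The same is true for every subset of the policies. Below, $H$ and $\mathcal R_\eta$ refer to $I$.

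**Theorem 9.** *Let $I$ be any instance, $\epsilon>0$ and $0<\delta\le1/64$. There is a finite family in $\mathcal C(I)$, with common states, rewards and policies, such that every algorithm that is $(\epsilon,\delta)$-correct on the family makes, on some member, at least*

$$\frac{H^2\,\mathcal R_{16\epsilon/H}\,\ln(1/\delta)}{128\,\epsilon^2}$$

*queries in expectation.*

The construction moves all randomness into an initial context, as in Pegasus, and adds one bit to the state. Using many contexts to prevent generalization is familiar from agnostic reinforcement learning (Jia et al., 2023). The added bit is a parity, so a context says nothing about a policy's return until its whole trajectory has been queried. A change of measure, in the style of Kaufmann et al. (2016), then turns the query counts of any correct algorithm into feasible weights.

We use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2): for probability measures $\mathbb P,\mathbb P'$ and any event $E$,

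$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P\|\mathbb P')\big).\tag{4}$$

*Proof of Theorem 9.* Let $\nu(F)$ be the probability of table $F$ in $I$. We consider only tables with $\nu(F)>0$. Set

$$N=\Big\lceil\frac{H^2\ln(2/\delta)}{\epsilon^2}\Big\rceil,\qquad\gamma=\frac{8\epsilon}H,\qquad\eta=2\gamma,\qquad\kappa=\ln\frac1\delta.$$

*The family.* A *context* is a pair $(F,i)$ with $i\in[N]$. A member of the family is specified by one bit $\xi(F,i,x)$ for each context and each state-action pair $x$ of $I$. It has horizon $2H+1$ and the following dynamics.

1. At a new initial state, all policies take the same action. The next state is $(F,i,s_1,0)$ with probability $\nu(F)/N$.
2. In state $(F,i,s,z)$, policy $k$ plays $\pi_k(s)$. Action $a$ leads to $(F,i,F(s,a),z\oplus\xi(F,i,s,a))$.
3. When $F(s,a)$ is terminal, the process instead enters one of two chains of length $H$, according to the updated bit. All policies agree on these chains.

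Chain $1$ pays reward one at each step. All other rewards are zero.

Couple a run of this MDP with the run of $I$ on the table $F$ in its context. Each visited pair of $I$ gives rise to at most two pairs, and those in the first layer to only one. For nonempty $J$ we have $f(J)\ge H$, so

$$f'(J)\le1+(2f(J)-1)+2H\le4f(J).$$

Hence the family lies in $\mathcal C(I)$.

Let $Y_k(F,i)=\bigoplus_{x\in\mathcal T_k}\xi(F,i,x)$, where $\mathcal T_k$ is the trajectory under $F$. The return of policy $k$ is

$$H\sum_{F,i}\frac{\nu(F)}N\,Y_k(F,i).\tag{5}$$

*Weights from query counts.* Let $\mathbb P_0$ be the law of the interaction when all bits are independent and uniform. A query reveals at most one bit and otherwise carries no information about $\xi$. Call a context *complete for $k$* if all of its bits on $\mathcal T_k$ have been revealed. Define

$$q_k(F)=\frac{\mathbb E_0\big[\#\{i:(F,i)\text{ is complete for }k\text{ at termination}\}\big]}{\nu(F)}.$$

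If $x\in\mathcal T_k$, the expected number of revealed bits of the form $\xi(F,\cdot,x)$ is at least $\nu(F)q_k(F)$. Taking the maximum over $k\in\mathcal K(x)$ and summing over $F$ and $x$ gives

$$\mathbb E_0[\text{queries}]\ge\mathbb E_{F\sim\nu}\,c(q(F)).\tag{6}$$

We claim that $w=(2\gamma^2/\kappa)\,q$ is $\eta$-feasible. Given the claim, (6) is at least $\kappa\mathcal R_\eta/(2\gamma^2)$, which is the stated bound. This is an average over the family, so some member attains it.

*Feasibility.* Suppose that $\mu=\mathbb E_\nu[1/(w_k+\eta)]>1$ for some $k$. Define

$$t(F)=\frac{\gamma}{\mu\,(w_k(F)+\eta)}.$$

Then $0<t\le1/2$ and $\mathbb E_\nu t=\gamma$. Let $\mathbb P_1$ be the law of the interaction when different contexts have independent bits, and the bits of context $(F,i)$ have density

$$1+t(F)\big(2Y_k(F,i)-1\big)$$

with respect to the uniform distribution.

The mean of (5) is $H/2$ under the first distribution of bits and $H/2+4\epsilon$ under the second. Under both, its terms are independent, and $\sum_{F,i}(\nu(F)/N)^2\le1/N$. By Hoeffding's inequality, (5) differs from its mean by less than $\epsilon$ with probability at least $1-\delta$.

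Let $E$ be the event that the algorithm outputs $\hat v_k<H/2+2\epsilon$. Correctness gives $\mathbb P_0(E^c)\le2\delta$ and $\mathbb P_1(E)\le2\delta$. By (4),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\ln\frac1{8\delta}\ge\frac\kappa2.\tag{7}$$

We now bound this divergence from above. Under $\mathbb P_1$, a newly revealed bit is uniform given the past, unless it makes its context complete for $k$. In that case, it equals one with probability $(1\pm t(F))/2$. Such a query contributes $-\frac12\ln(1-t(F)^2)\le t(F)^2$ to the divergence. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\mathbb E_\nu[q_kt^2]=\frac{\kappa}{2\mu^2}\,\mathbb E_\nu\Big[\frac{w_k}{(w_k+\eta)^2}\Big]\le\frac\kappa{2\mu}<\frac\kappa2.$$

This contradicts (7), so $w$ is $\eta$-feasible. □

For $\delta\le\min\{1/K,1/64\}$, Theorems 4 and 9 match up to constant factors in the cost and in the accuracy. At high accuracy, the subscripts can be dropped as well.

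**Corollary 10.** *Let $I$ be any instance, $0<\epsilon\le H/(96\sqrt K)$ and $0<\delta\le\min\{1/K,1/64\}$. The smallest query budget with which an algorithm can be $(\epsilon,\delta)$-correct on all of $\mathcal C(I)$ is*

$$\Theta\left(\frac{H^2\log(1/\delta)}{\epsilon^2}\ \max_{\text{divisions}}\sum_{k=1}^K\big(\mathbb E\sqrt{b_k}\big)^2\right).$$

*The bound (1) exceeds this by at most a factor $O(\sqrt K)$, and for every $K$ and $H\ge2$ some instance attains this factor.*

The proof is in Appendix B. To see what the corollary rules out, take any complexity measure $\Psi$ with $\Psi(I')=O(\Psi(I))$ for all $I'\in\mathcal C(I)$. If some algorithm achieves (1) with $\Psi$ in place of $\mathcal D$, then letting $\epsilon\to0$ shows that $\Psi=\Omega(\mathcal R)$ on every instance.

The hard MDPs have many more states than $I$. We do not claim that $\mathcal R$ is always a lower bound on $I$ itself, where a model may help. It is one under the following condition.

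Call an instance *transparent* if, for each pair $x$, the random set $\mathcal K(x)$ takes at most one nonempty value. This holds if every state can be reached by only one history, as in a tree. It also holds if a shared first transition draws a context that remains part of the state, and all later transitions are deterministic.

**Theorem 11.** *Let $\epsilon>0$ and $0<\delta\le1/64$. Consider a transparent instance in which each query also returns an independent Bernoulli reward, with unknown mean in $[1/4,3/4]$. Suppose that an algorithm knows $P$ and is $(\epsilon,\delta)$-correct for all choices of the reward means in $[0,1]$. Then its expected number of queries on this instance is at least*

$$\frac{\mathcal R_{24\epsilon}\ln(1/\delta)}{180\,\epsilon^2}.$$

The proof is in Appendix B. Let $\epsilon\le1/(144\sqrt K)$ and $\delta\le\min\{1/K,1/64\}$. By Lemma 6(c), the bound of Theorem 4 on each such instance is then within a factor $O(H^2)$ of the expected cost of every correct algorithm.

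## 6 CONCLUSION

For deterministic target policies and a generative model, the thinned disagreement is the best possible replacement for expected disagreement among measures that respect Definition 8. A sampler in which policies pool learned budgets attains it without knowledge of the MDP. At high accuracy and confidence, the improvement over the coupled sampler ranges from a constant, for deterministic dynamics, to order $\sqrt K$.

Two gaps remain. For constant $\delta$, our bounds differ by a factor $\log K$. For the unchanged instances of Theorem 11, they also differ by a factor $H^2$.

## References

R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

Y. Chen, A. Pacchiano, and I. Ch. Paschalidis. Multiple-policy evaluation via density estimation. In *ICML*, 2025.

C. Dann, M. Ghavamzadeh, and T. V. Marinov. Multiple-policy high-confidence policy evaluation. In *AISTATS*, 2023.

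Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 1995.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? In *NeurIPS*, 2023.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016.

M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NeurIPS*, 1999.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

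G. Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

A. Y. Ng and M. Jordan. Pegasus: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

A. Russo and A. Pacchiano. Adaptive exploration for multi-reward multi-policy evaluation. In *ICML*, 2025.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

## A Proofs from Section 4

*Proof of Lemma 5.* For a fixed table, both $c(w)$ and $1/w_k$ are convex in $w$. Replacing $w$ by $\mathbb E[w|F]$ therefore preserves feasibility and does not increase the cost. So we may assume that $w$ is a function of $F$.

There are finitely many tables. The feasible weights thus form a convex set in a finite-dimensional space, and the divisions form a compact convex set. Charging each pair to a visitor of largest weight shows that

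$$\mathbb E\,c(w)=\max_{\text{divisions}}\sum_k\mathbb E[b_kw_k].$$

For a bilinear function on two convex sets, one of them compact, the infimum and the maximum can be exchanged (Sion, 1958). Hence

$$\mathcal R=\max_{\text{divisions}}\sum_k\inf\big\{\mathbb E[b_kw_k]:\mathbb E[1/w_k]\le1\big\}.$$

By Cauchy–Schwarz, the inner infimum is at least $(\mathbb E\sqrt{b_k})^2$. This value is approached by $w_k=\mathbb E[\sqrt{b_k+\tau}]/\sqrt{b_k+\tau}$ as $\tau\downarrow0$. □

*Proof of Lemma 6.* Increasing $\eta$ enlarges the feasible set, so $\mathcal R_\eta$ is non-increasing.

(a) If $w$ is $\eta$-feasible, Jensen's inequality gives $\mathbb Ew_1\ge1-\eta\ge1/2$. Since $c(w)\ge Hw_1$, we get $\mathcal R_\eta\ge H/2$. The weights $w_k=\mathbb E[\sqrt X]/\sqrt X$ are $0$-feasible and have mean cost $(\mathbb E\sqrt X)^2\le\mathbb EX$.

(b) Let $w$ be $\eta$-feasible and $u>0$. By (2), $f(\{k:w_k>u\})\le c(w)/u$. Each remaining policy adds at most $H$ pairs, so

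$$X\le\frac{c(w)}u+H\sum_k\mathbb 1\{w_k\le u\}\le\frac{c(w)}u+H\sum_k\frac{u+\eta}{w_k+\eta}.$$

It follows that $\mathcal D\le\mathcal R_\eta/u+(u+\eta)KH$. Now take $u=K^{-1/2}$ and use $H\le2\mathcal R_\eta$.

(c) Adding $\eta$ to every coordinate of an $\eta$-feasible vector makes it $0$-feasible and adds $\eta X$ to its cost. Using (b) at $\eta=0$, we obtain

$$\mathcal R\le\mathcal R_\eta+\eta\mathcal D\le\mathcal R_\eta+3\eta\sqrt K\,\mathcal R\le\mathcal R_\eta+\mathcal R/2.\qquad\square$$

*Proof of Lemma 7.* Split the cost of each pair equally among its visitors. After the first layer, a pair has at most $\lceil K/g\rceil\le2K/g$ visitors. Hence

$$b_k\ge\frac1K+\frac{(H-1)g}{2K}\ge\frac X{2K},$$

and Lemma 5 gives the first claim.

For the second, let $p=\frac12\max\{K^{-1/2},\eta\}$. Take $g=K$ on an event of probability $p$, and $g=1$ otherwise. Then $\mathcal D\ge pKH/2$.

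Outside this event, set all weights to $2$. On the event, set them to $K^{-1/2}$ if $\eta\le K^{-1/2}$, and to $0$ otherwise. The event and its complement each contribute at most $1/2$ to $\mathbb E[1/(w_k+\eta)]$, so the weights are $\eta$-feasible. Their mean cost is at most $2H+H/2$. Thus $\mathcal D/\mathcal R_\eta\ge pK/5$. □

## B Proofs from Section 5

*Proof of Corollary 10.* Since $16\epsilon/H\le1/(6\sqrt K)$, Theorem 9 and Lemma 6(c) give the lower bound $\Omega(H^2\mathcal R\log(1/\delta)/\epsilon^2)$.

For the upper bound, let $I'\in\mathcal C(I)$. Applying Definition 8 to a singleton shows that $I'$ has horizon at most $4H$. Through the coupling, feasible weights for $I$ are also feasible for $I'$. By (2), their cost grows by at most a factor of four, so $\mathcal R(I')\le4\mathcal R(I)$.

If $\epsilon$ exceeds the horizon of $I'$, no query is needed. Otherwise, run Algorithm 1 and cut it off after a sufficiently large constant times $H^2\mathcal R(I)\log(K/\delta)/\epsilon^2$ queries. This is $(\epsilon,\delta)$-correct by Theorem 4, and $\log(K/\delta)\le2\log(1/\delta)$. Lemma 5 gives the displayed formula.

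Finally, the additive term in (1) is dominated by the first term in this regime, because $\mathcal D\ge H$ and $H^2/\epsilon^2\ge K$. The last claim then follows from Lemma 6(b) and Lemma 7 at $\eta=0$. □

*Proof of Theorem 11.* Let $d(x)=\mathbb P(\mathcal K(x)\ne\varnothing)$, and consider only pairs with $d(x)>0$. Transparency implies $d_k(x)\in\{0,d(x)\}$. Let $n(x)$ be the expected number of queries at $x$, which we may assume to be finite. Set $\gamma=3\epsilon$, $\eta=8\gamma$, $\kappa=\ln(1/\delta)$ and

$$u(x)=\frac{20\gamma^2}\kappa\cdot\frac{n(x)}{d(x)},\qquad\mu_k=\sum_x\frac{d_k(x)}{u(x)+\eta}.$$

Suppose that $\mu_k>1$ for some $k$. At each pair with $d_k(x)>0$, raise the mean reward by

$$t(x)=\frac\gamma{\mu_k\,(u(x)+\eta)}\le\frac18.$$

This raises $v_k$ by $3\epsilon$. By correctness and (4), the divergence from the original interaction to the modified one is at least $\ln(1/(4\delta))\ge\kappa/2$.

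For $r\in[1/4,3/4]$ and $0\le t\le1/8$,

$$\mathrm{KL}\big(\mathrm{Ber}(r)\|\mathrm{Ber}(r+t)\big)\le\frac{t^2}{(r+t)(1-r-t)}\le10t^2.$$

The chain rule therefore bounds the same divergence by

$$10\sum_{x:\,d_k(x)>0}n(x)t(x)^2=\frac\kappa{2\mu_k^2}\sum_x\frac{d_k(x)u(x)}{(u(x)+\eta)^2}\le\frac\kappa{2\mu_k}<\frac\kappa2.$$

This is a contradiction, so $\mu_k\le1$ for all $k$.

Now let $w_k=\min_{x\in\mathcal T_k}u(x)$. Then

$$\mathbb E\Big[\frac1{w_k+\eta}\Big]\le\mathbb E\Big[\sum_{x\in\mathcal T_k}\frac1{u(x)+\eta}\Big]=\mu_k\le1,$$

so $w$ is $\eta$-feasible. Since $w_k\le u(x)$ whenever $k\in\mathcal K(x)$,

$$\mathcal R_{24\epsilon}\le\mathbb E\,c(w)\le\sum_xd(x)u(x)=\frac{180\,\epsilon^2}\kappa\sum_xn(x).\qquad\square$$
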